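\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\TL}{\mathrm{T}\mathcal{L}}
\newcommand{\raug}{R^{\mathrm{aug}}}
\newcommand{\disteq}{\stackrel{\mathrm{d}}{=}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{Ensembles learn equivariance: a proof by one change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nordenfors and Flinth showed that an ensemble of finite-width neural networks, trained by mini-batch SGD with random augmentations, is equivariant whenever its initialization and its architecture space are invariant. Their proof uses ten auxiliary statements and the Cram\'er--Wold theorem. We prove the same theorem from two pointwise identities, each verified in a few lines, and one change of variables. The proof is self-contained and needs no additional hypothesis. It also covers batches sampled without replacement, which the original argument excludes.
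\end{abstract}

\section{Introduction}
Suppose that a network is to predict the dipole moment of a molecule from the positions of its atoms. Turning the molecule should turn the prediction with it, that is, the network should be \emph{equivariant}. A common way to encourage this is to give each training molecule a random orientation. A single network trained in this way is at best approximately equivariant. Nordenfors and Flinth \cite{NF} showed that, under natural conditions, the \emph{mean} over all training runs is exactly equivariant, at every input and after any number of steps.

The reason can be put briefly. Take one run, and rotate both its initial weights and every batch it sees. The new run is as likely as the old one, and it produces the rotated network. Rotation thus only rearranges the runs, and cannot affect their mean. In this article we turn these sentences into a complete proof.

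\subsection{Literature review}
Gerken and Kessel \cite{GK} discovered the equivariance of augmented ensembles in the infinite-width limit, and Maass and Fontbona \cite{MF} obtained related results in the mean-field limit. The statement for finite width, compact groups and SGD is the main theorem of \cite{NF} (Theorem 4.10 there). Its setting, and the network identity in Lemma \ref{lem:net} below, come from \cite{NOF}. More recently, Huang, Flinth and Gerken \cite{HFG} proved an analogue for a diffusion approximation of SGD by means of the Fokker--Planck equation, and Dong, Flinth and Gerken \cite{DFG} proved one for variational Bayesian networks. We know of no proof of the SGD theorem in its full generality other than that of \cite{NF}.

The idea that a training run can be transformed as a whole is much older. It appears in Ng's work on rotationally invariant algorithms \cite{Ng}, and was made into a general criterion by Li, Zhang and Arora \cite[Appendix C]{LZA} and, for stochastic updates, by Wang and Wu \cite[Appendix F]{WW}. Closest to our argument is that of Abbe and Boix-Adser\`a \cite[Appendix E]{AB}, who couple two SGD runs step by step for networks with a fully connected first layer. Our identity \eqref{eq:run} is this coupling, carried over to the setting of \cite{NF}. These works compare training on two different datasets in order to prove lower bounds. The consequence for symmetric datasets was drawn in \cite{BLT}.

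Two further facts that we reprove are standard: invariant functions have equivariant gradients (see e.g.\ \cite{LZA,HFG}), and averaging an equivariant map over invariant noise gives an equivariant map (see e.g.\ \cite{Kim}).

\subsection{Contribution}
The proof in \cite{NF} follows the \emph{distribution} of the weights through training, and does so twice. It shows that replacing the dataset $D$ by a transformed copy $hD$ transforms this distribution, and then that, because of the augmentation, the same replacement leaves it unchanged. Both parts require equalities in distribution to be carried from risks to gradients, from gradients to updates, and from updates to iterates. We remove most of this work in two ways.

\paragraph{The dataset is never transformed} We regard the trained weights as a deterministic function of the initial weights and the \emph{already augmented} batches. All differentiation and iteration then takes place pointwise, and probability enters once, at the end. No transition kernels or theory of equivariant algorithms are needed, and no derivatives of random functions. The last point also closes a gap, since the lemma of \cite{NF} on such derivatives is false as stated (Appendix \ref{app:gap}).

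\paragraph{The gradient is taken inside the architecture space} The group acts on this space by isometries, so it preserves the expansion that defines the gradient there. This replaces the chain rule, the analysis of an orthogonal projection, and the choice of an equivariant base point. Table \ref{tab:compare} accounts for every statement on which the original proof depends.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Task & In \cite{NF} & Here\\
\midrule
Transform the network & Lemma 2.1 & Lemma \ref{lem:net}\\
Transform the projected gradient & Lemmas 3.2, 4.6, 4.8(ii) & Lemma \ref{lem:grad}\\
Differentiate equalities in distribution & Cram\'er--Wold, Lemma 4.5 & not needed\\
Show that $D$ and $hD$ train alike & Lemmas 2.4, 4.7(i), 4.8(i), 4.9(i) & not needed\\
Transform the run & Lemmas 2.2, 4.7(ii), 4.9(ii) & \eqref{eq:run}, \eqref{eq:law}\\
Take the mean & Theorem 2.3 & \eqref{eq:mean}\\
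\bottomrule
\end{tabular}
\caption{The two proofs of the main theorem.}\label{tab:compare}
\end{table}

\paragraph{Dependent batches} It is remarked in \cite{NF} that the proofs there need each batch to be independent of the earlier weights, which rules out the usual shuffling of the data in each epoch. Our proof allows any dependence between the choices of examples, with no extra work.

\paragraph{Limitations} The theorem is due to \cite{NF}, and the ideas listed above are known. What we add is the short route from those ideas to the theorem. We keep the symmetry hypotheses of \cite{NF}, and we do not revisit its bounds for finite ensembles.

\paragraph{Paper outline} Sections \ref{sec:prel} and \ref{sec:arch} fix the setting and prove one identity each. Section \ref{sec:main} proves the main theorem and its counterpart for gradient flow.

\section{Preliminaries}\label{sec:prel}
Let $X=X_0,X_1,\dots,X_N=Y$ be finite-dimensional real inner product spaces, and fix non-linearities $\sigma_i:X_{i+1}\to X_{i+1}$. Weights are tuples $A=(A_i)$ in $\calH=\bigoplus_{i=0}^{N-1}\Hom(X_i,X_{i+1})$, which carries the Frobenius inner product. They define the network
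\[
\Phi_A=\sigma_{N-1}\circ A_{N-1}\circ\dots\circ\sigma_0\circ A_0 .
\]

\begin{assumption}\label{ass:group}
A compact group $G$ acts on each $X_i$ by a continuous orthogonal representation $\rho_i$.
\end{assumption}

The \emph{lifted representation} on $\calH$ is $(\rho(h)A)_i=\rho_{i+1}(h)A_i\rho_i(h)^{-1}$. It is orthogonal, because multiplication by orthogonal matrices preserves the Frobenius inner product. From now on we write $hu$ for $\rho_i(h)u$ and $hA$ for $\rho(h)A$, and let $h\in G$ act on tuples entry by entry.

\begin{assumption}\label{ass:sigma}
We have $\sigma_i(hu)=h\sigma_i(u)$ for all $i$, $h\in G$ and $u\in X_{i+1}$.
\end{assumption}

\subsection{Batches and risks}
A \emph{batch} is a tuple $B=((x_k,y_k))_{k=1}^s$ of points in $X\times Y$. Given a loss $\ell:Y\times Y\to\R$, its \emph{risk} is
\[
R_B(A)=\frac1s\sum_{k=1}^s\ell(\Phi_A(x_k),y_k).
\]

\begin{assumption}\label{ass:loss}
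We have $\ell(hy,hy')=\ell(y,y')$ for all $h\in G$ and $y,y'\in Y$.
\end{assumption}

\begin{lemma}[Moving weights and data together]\label{lem:net}
For all $h$, $A$, $x$ and $B$,
\[
\Phi_{hA}(hx)=h\Phi_A(x)\qquad\text{and}\qquad R_{hB}(hA)=R_B(A).
\]
\end{lemma}
\begin{proof}
For $u\in X_i$ we have $\sigma_i\big((hA)_i\,hu\big)=\sigma_i\big(h(A_iu)\big)=h\sigma_i(A_iu)$. The factor $h$ thus passes through each layer in turn, which is the first identity. The second follows term by term from Assumption \ref{ass:loss}.
\end{proof}

\subsection{Ensembles}
The members of an ensemble are independent copies of one random training run, whose weights at time $t$ we call $A^t$. As in \cite{NF}, the \emph{ensemble model} is their true mean,
\[
\overline{\Phi}^t(x)=\E\,[\Phi_{A^t}(x)].
\]
It is understood throughout that $\sigma_i$ and $\ell$ are Borel measurable and that this mean exists. We write $\disteq$ for equality in distribution.

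\section{Gradients on the architecture space}\label{sec:arch}
Following \cite{NOF}, an architecture is specified by an affine subspace $\calL\subseteq\calH$ of admissible weights, the \emph{architecture space}. Its tangent space is $\TL=\{A-A' : A,A'\in\calL\}$.

\begin{definition}[Invariant architecture space]
We call $\calL$ \emph{$\rho$-invariant} if $h\calL\subseteq\calL$ for every $h\in G$.
\end{definition}

\begin{example}
Fully connected networks have $\calL=\calH$, which is always invariant. Convolutional networks with centred square filters are invariant under quarter turns of images. Many more examples are given in \cite{NF,NOF}.
\end{example}

\begin{definition}[Gradient along $\calL$]
For $f:\calL\to\R$ and $A\in\calL$, let $\nabla_\calL f(A)$ be the vector $v\in\TL$, necessarily unique, such that
\begin{equation}\label{eq:grad}
f(A+V)-f(A)-\sprod{v,V}=o(\|V\|)\qquad\text{as } V\to0\text{ in }\TL .
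\end{equation}
If there is no such vector, put $\nabla_\calL f(A)=0$.
\end{definition}

For a differentiable function on $\calH$, this is the projected gradient $\Pi_\calL\nabla f(A)$ used in \cite{NF}, since the orthogonal projection $\Pi_\calL$ onto $\TL$ does not change inner products with vectors of $\TL$. The last convention only serves to make $\nabla_\calL f$ defined everywhere.

\begin{lemma}[Moving the gradient]\label{lem:grad}
Let $\calL$ be $\rho$-invariant and $h\in G$. If $f,\tilde f:\calL\to\R$ satisfy $\tilde f(hA)=f(A)$ for all $A\in\calL$, then $\nabla_\calL\tilde f(hA)=h\nabla_\calL f(A)$ for all $A\in\calL$.
\end{lemma}
\begin{proof}
Both $h$ and $h^{-1}$ map $\calL$ into itself, so $V\mapsto hV$ is an isometric bijection of $\TL$. For $v,V\in\TL$,
\[
\tilde f(hA+hV)-\tilde f(hA)-\sprod{hv,hV}=f(A+V)-f(A)-\sprod{v,V}.
\]
Hence $v$ satisfies \eqref{eq:grad} for $f$ at $A$ exactly when $hv$ satisfies it for $\tilde f$ at $hA$. If no $v$ does, both gradients are $0$.
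\end{proof}

\section{Equivariance of augmented training}\label{sec:main}

\subsection{Stochastic gradient descent}
Fix a dataset $D$ of points in $X\times Y$, a batch size $s$ and step sizes $\gamma_1,\gamma_2,\dots$. A run of \emph{mini-batch SGD with random augmentations} has three mutually independent sources of randomness:
\begin{itemize}
\item initial weights $A^0\in\calL$;
\item an array of examples $z_{jk}\in D$, for $j\ge1$ and $1\le k\le s$;
\item an array of independent Haar-distributed elements $g_{jk}\in G$, so that $hg_{jk}\disteq g_{jk}$ for all $h\in G$.
\end{itemize}
In \cite{NF} the examples are drawn uniformly and afresh at each step. We allow them to have any joint distribution. Step $j$ uses the augmented batch $B_j=(g_{jk}z_{jk})_{k=1}^s$ and sets
\[
A^j=U_j(A^{j-1},B_j),\qquad\text{where}\qquad U_j(A,B)=A-\gamma_j\nabla_\calL R_B(A).
\]
As in \cite{NF}, the risks $R_{B_j}$ are taken to be almost surely differentiable. Outside a null set the gradients are then limits of difference quotients, so that $A^t$ is a measurable function of $A^0,B_1,\dots,B_t$.

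\begin{theorem}[Main theorem; Theorem 4.10 of \cite{NF}]\label{thm:main}
Let Assumptions \ref{ass:group}--\ref{ass:loss} hold, let $\calL$ be $\rho$-invariant, and suppose that $hA^0\disteq A^0$ for all $h\in G$. Then the ensemble trained by mini-batch SGD with random augmentations is equivariant:
\[
\overline{\Phi}^t(hx)=h\,\overline{\Phi}^t(x)\qquad\text{for all } t\ge0,\ h\in G,\ x\in X.
\]
\end{theorem}
\begin{proof}
View $A^t=U_t(\cdots U_1(A^0,B_1)\cdots,B_t)$ as a function of $\omega=(A^0,B_1,\dots,B_t)$. By Lemma \ref{lem:net}, we may apply Lemma \ref{lem:grad} to $f=R_B$ and $\tilde f=R_{hB}$, which gives $U_j(hA,hB)=hU_j(A,B)$. The factor $h$ thus passes through each step in turn, and
\begin{equation}\label{eq:run}
A^t(h\omega)=hA^t(\omega)\qquad\text{for every }\omega .
\end{equation}
Next, $h\omega$ arises from $\omega$ on replacing $A^0$ by $hA^0$ and each $g_{jk}$ by $hg_{jk}$. These variables are independent of each other and of the examples, and each keeps its distribution. Therefore
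\begin{equation}\label{eq:law}
h\omega\disteq\omega .
\end{equation}
Using \eqref{eq:law}, then \eqref{eq:run}, and then Lemma \ref{lem:net} with the linearity of $h$, we get
\begin{equation}\label{eq:mean}
\overline{\Phi}^t(hx)=\E\big[\Phi_{A^t(h\omega)}(hx)\big]=\E\big[\Phi_{hA^t(\omega)}(hx)\big]=h\,\overline{\Phi}^t(x),
\end{equation}
as claimed.
\end{proof}

\begin{remark}
Equations \eqref{eq:run} and \eqref{eq:law} also give $hA^t\disteq A^t$, and hence $\Phi_{A^t}(hx)\disteq h\Phi_{A^t}(x)$, whether or not the mean exists. The further standing assumption of \cite{NF}, that $\calL$ contains a point fixed by $G$, was not used.
\end{remark}

\begin{remark}
The sampling scheme enters only through \eqref{eq:law}. This relation remains true if the Haar elements are reused in any fixed pattern, for instance one per batch, or a single one for the entire run of each ensemble member.
\end{remark}

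\subsection{Gradient flow}
The companion result of \cite{NF} follows in the same way. Regard $D$ as one batch, and let $\raug(A)=\int_G R_{gD}(A)\,\mathrm{d}g$ be the fully augmented risk, with $\mathrm{d}g$ the normalized Haar measure. If $D$ already consists of whole orbits, this is just $R_D$. We take the gradient flow to be well defined, meaning that $\raug$ is $C^1$ and that $\dot A=-\nabla_\calL\raug(A)$ has a unique solution on $[0,t]$ for each initial value in $\calL$.

\begin{theorem}[Gradient flow; Theorem 4.3 of \cite{NF}]
Under the hypotheses of Theorem \ref{thm:main}, the ensemble trained by gradient flow on $\raug$ for time $t$ is equivariant.
\end{theorem}
\begin{proof}
Substituting $hg$ for $g$ and using Lemma \ref{lem:net} gives $\raug(hA)=\int_G R_{hgD}(hA)\,\mathrm{d}g=\raug(A)$. By Lemma \ref{lem:grad} with $f=\tilde f=\raug$, the action of $h$ maps solutions to solutions. By uniqueness, \eqref{eq:run} holds with $\omega=A^0$. Now \eqref{eq:law} holds by hypothesis, and \eqref{eq:mean} applies unchanged.
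\end{proof}

\subsection*{Conclusion}
The trained weights are an equivariant function of the initial weights and the augmented batches, and these inputs have an invariant joint distribution. The theorem of Nordenfors and Flinth follows from these two facts by one change of variables. Since the argument never conditions on the past of a run, it does not depend on the order in which the examples are visited.

\appendix
\section{Pointwise distributions do not determine gradients}\label{app:gap}
This appendix is not needed for the proofs above. Lemma 4.5 of \cite{NF} asserts that if two random $C^1$ functions satisfy $\varphi(a)\disteq\psi(a)$ at each point $a$, then $\nabla\varphi(a)\disteq\nabla\psi(a)$. Lemma 4.6 there deduces that $f(ha)\disteq f(a)$ for all $h$ and $a$ implies $\nabla f(ha)\disteq h\nabla f(a)$. One example contradicts both.

\begin{example}
Let $G=C_2$ act on $\R^2$, with $h$ exchanging the coordinates. Let $\theta$ be uniform on $[0,2\pi]$, and put $f(a)=\cos(a_1+\theta)$. For every $a$, both $f(a)$ and $f(ha)$ are distributed as $\cos\theta$. However, $\nabla f(a)$ and $\nabla f(ha)$ lie on the first coordinate axis, while $\nabla(f\circ h)(a)$ and $h\nabla f(a)$ lie on the second, and all four are almost surely non-zero.
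\end{example}

The difficulty is that a difference quotient depends on the joint distribution of the function at two points. The original proof can be repaired by working with such joint distributions throughout, because the substitutions in its Lemma 4.7 do not depend on the weights. In our proof the question does not arise, as only pointwise identities are differentiated.

\end{document}
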